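# Gradient Descent Finds the Last Singular Vector: The Data Adaptive Bias of Two Layer Convolutional Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Póczos and Singh showed that, under a linearized hinge loss, the filter of a two layer convolutional linear classifier converges to the first singular vector of a matrix of training patches. They left the real hinge loss open and conjectured that the filter acts as a data adaptive bias. We answer both questions for inputs that share a bright background. For every filter size and a wide range of constant learning rates, gradient descent on the real hinge loss drives the filter to the *last* singular vector of the same matrix. It then reaches zero loss in finite time and generalizes like a large margin classifier on the filtered inputs. We also prove that no regularizer can replace this bias. For odd filter size $k$, we give $(k+1)/2$ families of separable tasks that gradient descent learns from a constant number of samples. Any monotone loss with any fixed regularizer stays near chance on all but one family, even with polynomially many samples. For non-overlapping patches this failure persists up to nearly the VC dimension.

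## 1 Introduction

Two networks that represent the same functions can generalize very differently after training. Wu, Póczos and Singh (2019) isolated this effect in a linear classifier preceded by one convolutional filter of size $k$, called Model-Conv-$k$. They replaced the hinge loss by its linear part, the X-hinge loss, and proved that the filter converges to the first singular vector of a patch matrix $M_{\rm tr}$.

Their work raises two questions. What does the real hinge loss do in finite time? And is the filter, as they conjectured, a *data adaptive bias*, selected from a few samples and then used as prior knowledge, unlike a traditional regularizer?

Later work might suggest that the second answer is no, since it describes linear convolutional networks through a penalty fixed in advance (Gunasekar et al., 2018; Jagadeesan et al., 2022). Even the X-hinge limit just maximizes the average margin over unit norm layers. We show that the answer is yes. Think of images from a fixed camera, made of three parts:

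- **Background.** One bright pattern appears in every image with varying intensity. It cannot separate the classes.
- **Clutter.** Large random fluctuations have the same texture as the background. They make the training set easy to memorize.
- **Object.** A faint signal with a different texture determines the label.

Under the hinge loss, the response to the background overshoots, the set of active samples flips, and the response overshoots the other way. These oscillations shrink every filter component that sees the background. The surviving filter also removes the clutter, and it is selected before the classifier has time to memorize anything.

Our contributions are as follows. (i) We give a finite time analysis of the real hinge loss with both layers trained, in which the filter reaches the last singular vector of $M_{\rm tr}$. (ii) We derive a dimension free generalization bound that needs only bounded foregrounds and a margin after filtering. (iii) We prove that no regularizer matches this performance, and that even a menu of regularizers needs a number of entries linear in $k$. All proofs are in the appendix.

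## 2 Preliminaries

### 2.1 Learning Binary Classifiers

For $x\in\mathbb R^d$, let $A_x\in\mathbb R^{d\times k}$ have entries $(A_x)_{ij}=x_{i+j-1}$, with out of range entries set to zero. We take $k\ge2$. Model-Conv-$k$ predicts the sign of
$$f_w(x)=w_2^\top A_xw_1,$$
where $w_1\in\mathbb R^k$ is the filter. An output of zero counts as half an error.

Given $n$ samples, put $M_i=y_iA_{x_i}$ and $M_{\rm tr}=\frac1n\sum_iM_i$. The *active set* is $\mathcal A_t=\{i:y_if_{w^t}(x_i)<1\}$. Full-batch gradient descent on the hinge loss is
$$w_1^{t+1}=w_1^t+\frac\alpha n\sum_{i\in\mathcal A_t}M_i^\top w_2^t,\qquad 
w_2^{t+1}=w_2^t+\frac\alpha n\sum_{i\in\mathcal A_t}M_iw_1^t .$$
As in the analysis of Wu et al., $w_2^0=0$. Training stops when $\mathcal A_t$ is empty.

Matrix norms are operator norms. Sections 3.1 and 3.2 use only the linearity of $x\mapsto A_x$ in their proofs, so their results also cover other strides, other paddings and 2-D images.

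### 2.2 Inputs with a Background

We consider inputs $x=s+\lambda z$, where $z$ is a fixed background, $\lambda$ is its intensity and $s$ is the foreground. The learner is not given this decomposition.

Put $\tau_i=y_i\lambda_i$. Let $Z=A_z$ have singular values $B=\sigma_1\ge\dots\ge\sigma_k$ and last right singular vector $v$. Let $\Pi$ project onto the orthogonal complement of its first $k-1$ left singular vectors. The *filtered input* is
$$\phi(x)=\Pi A_xv .$$
We state our assumptions with one size parameter $P\ge4$.

- **(A1)** We have $\frac12\le|\tau_i|\le1$, both signs occur, and $|\sum_{i\in I}\tau_i|\ge n/P$ for every nonempty $I\subseteq[n]$.
- **(A2)** We have $\|A_{s_i}\|\le P$, $\sigma_k\le P$ and $\sigma_{k-1}\ge B/P$.
- **(A3)** Some unit vector $u^*$ satisfies $y_i\langle u^*,\phi(x_i)\rangle\ge a\ge1/P$ for all $i$.

The last part of (A1) rules out exact cancellation of the background in a gradient. If $\lambda$ has a density, it holds almost surely for some $P$, although that $P$ may be exponential in $n$. In the tasks of Section 3.3, $P$ is polynomial.

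### 2.3 Fixed Objectives

**Definition 1.** Let $\Theta$ be any set with a map $\vartheta\mapsto\beta(\vartheta)\in\mathbb R^d$. A *fixed objective* is a function $J(\vartheta;q_1,\dots,q_n)$ that is non-increasing in each $q_i$. Its values lie in $[-\infty,\infty]^N$ for some $N$, ordered lexicographically so that tie-breaking rules can be included. The learner minimizes $J$ with $q_i=y_i\beta(\vartheta)^\top x_i$. It *$\epsilon$-succeeds* if a minimizer exists and every minimizer has error below $\frac12-\epsilon$.

No convexity, continuity or computability is required, and success probabilities are outer probabilities. The definition covers any non-increasing loss plus any penalty, minimum penalty interpolation, margin maximization in any linear architecture, and the X-hinge limit.

## 3 Theoretical Analysis

### 3.1 Oscillation Damps the Weights

The hinge loss pushes the background response toward zero whenever that response is large. The next lemma shows that this alone contracts the weights that see the background, however irregularly the active set changes.

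**Lemma 2.** Let $Z_0:E_1\to E_2$ be an invertible map between Euclidean spaces, with singular values in $[\underline\sigma,B]$. For $\theta=(\theta_1,\theta_2)$ put
$$H\theta=(Z_0^\top\theta_2,\,Z_0\theta_1),\qquad \nu(\theta)=\tfrac12\theta^\top H\theta .$$
Suppose that, for all $t<t_*$,
$$\theta^{t+1}=(I+h_tH)\theta^t+e_t,\qquad 0<\underline h\le|h_t|\le\bar h,\qquad\|e_t\|\le\bar e,$$
and that $h_t\nu(\theta^t)<0$ whenever $|\nu(\theta^t)|>\Lambda$, where $\Lambda>0$. Let $2\bar h\le s_0\le1/(2B)$, and put $r=(\underline h\,\underline\sigma)^2/4$ and $\rho^2=2\Lambda/(s_0\underline\sigma^2)$. Then for $t\le t_*$,
$$\|\theta^t\|\le2e^{-rt}\|\theta^0\|+4\rho+8\bar e/r .$$
If $\theta_2^0=0$, then also
$$\|\theta_2^t\|\le2\rho+4\bar e/r+2\big(s_0B+(\bar hB)^3/r\big)\max_{t'\le t}\|\theta^{t'}\| .$$

With no foreground, this yields an exact reversal of the X-hinge result.

**Proposition 3.** Suppose that all $s_i=0$, (A1) holds, $\sigma_{k-1}>\sigma_k>0$ and $\langle w_1^0,v\rangle\ne0$. For every learning rate $0<\alpha\le1/(4B)$, the direction of $w_1^t$ converges to $v$ or $-v$.

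Here $M_{\rm tr}$ is a nonzero multiple of $Z$. Thus the X-hinge loss selects its first singular vector and the hinge loss selects its last.

### 3.2 A Finite Time Analysis

Our main theorem allows arbitrary foregrounds.

**Theorem 4.** There is an absolute constant $c$ with the following property. Assume (A1)–(A3), $\|w_1^0\|\le P$ and $\gamma_0:=|\langle w_1^0,v\rangle|\ge1/P$. Let
$$\frac{P^c}{B^2}\le\alpha\le\frac1{P^cB}.$$

1. Gradient descent reaches weights $\hat w$ with zero hinge loss within $768n/(\alpha a^2\gamma_0^2)$ steps.
2. The unit filter $\hat w_1/\|\hat w_1\|$ is within $1/P$ of $v$ or $-v$. It is also within $1/P$ of a last right singular vector of $M_{\rm tr}$.
3. There are a vector $g$ and a scalar $\nu$ such that
$$|f_{\hat w}(x)-\langle g,\phi(x)\rangle-\lambda\nu|\le1/P$$
for every $x=s+\lambda z$ with $\|A_s\|\le P$ and $|\lambda|\le1$. Moreover,
$$\|g\|\le W:=\frac1a\Big(68+12\log\Big(1+\frac{192}{a\gamma_0^2}\Big)\Big).$$

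The initialization need not be small, and its scale enters $W$ only through a logarithm. Each step changes the weights by a tiny fraction of their norm.

**Corollary 5.** Suppose that samples $(s,\lambda,y)$ are i.i.d. and almost surely satisfy $\frac12\le|\lambda|\le1$, (A2), (A3) with a common $u^*$, and $\|\phi(x)\|\le R$. Fix $w_1^0$ and $\alpha$ as in Theorem 4. Outside an event of probability $\eta$, whenever (A1) holds the error of $\hat w$ is at most
$$\frac Cn\Big(R^2W^2\log^2n+\log\frac1\eta\Big),$$
where $C$ is an absolute constant.

Up to logarithms, this is the margin bound of a learner that is told $v$ in advance. It does not involve $d$ or the size of anything that $v$ removes.

The background can select a wide range of biases. Take any filter $v$ whose polynomial $\sum_jv_jX^{j-1}$ has degree $k-1$ and all roots inside the unit disc. Solve $\sum_jv_jz_{i+j-1}=0$ starting from $(z_1,\dots,z_{k-1})=(0,\dots,0,1)$. Then $z$ decays geometrically, $\|A_zv\|$ is exponentially small in $d$, and the leading $(k-1)\times(k-1)$ block of $A_z$ is invertible. For large $d$, bright multiples of $z$ therefore select $v$, up to an exponentially small error. By the Fejér–Riesz factorization, these filters realize every strictly positive power spectrum of degree below $k$, up to scale.

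### 3.3 Interpreting the Result with Task-Clutter

#### 3.3.1 The task

An image consists of $D$ blocks. Given textures $\psi_1,\dots,\psi_m$, define $T_lg=g\otimes\psi_l$ for $g\in\mathbb R^D$. Thus block $i$ of $T_lg$ is $g_i\psi_l$. Let $c_1$ be a large absolute integer. We treat two architectures together.

- **Stride 1.** This is Model-Conv-$k$ with odd $k=2m-1\ge3$. Blocks have length $L=D^{7c_1}$, so $d=DL$. Put $\omega_l=\pi l/(m+1)$. Let $\psi_l(p)=\sqrt{2/L}\cos(\omega_lp)$ for $k\le p\le L$, and $\psi_l(p)=0$ for $p<k$.
- **Stride $k$.** Here $d=kD$, and the rows of $A_x\in\mathbb R^{D\times k}$ are the blocks of $x$. We take $m=k$, with the standard basis of $\mathbb R^k$ as textures.

A task in *family* $j\in[m]$ has an object $\mu\in\{\pm D^{-1/2}\}^D$ and a background
$$z=B_0\sum_{l\ne j}T_l\zeta_l,\qquad B_0=D^{3c_1}.$$
A random task has uniform $\mu$ and independent $\zeta_l\sim\mathcal N(0,I_D)$. These are drawn once and shared by all samples. Each sample has a uniform label $y$ and
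$$yx=T_j\big(\mu+\chi\kappa\,\xi_j^\perp\big)+D^2\sum_{l\ne j}T_l\xi_l+\tau z .$$
Here $\xi_l\sim\mathcal N(0,I_D)$, the variable $\chi\in\{0,1\}$ is zero with probability $\epsilon$, and $\tau$ is uniform on $\{1,-1+1/D\}$. These variables and $y$ are independent. The vector $\xi_j^\perp$ is the part of $\xi_j$ orthogonal to $\mu$, and $\kappa$ is a constant. We call a sample *clean* if $\chi=0$.

#### 3.3.2 Comparing with fixed objectives

**Theorem 6.** Fix either architecture, $k$, $\epsilon\in(0,\frac14)$ and $b>0$. There is $\kappa\in(0,1]$ such that the following holds for large $D$ and all $n$ with
$$\frac2\epsilon\log\frac8\epsilon\le n\le\frac D{\log^2D}.$$

**(a)** Let $w_1^0\sim\mathcal N(0,b^2I_k)$ and $\alpha\in[D^{-5c_1},D^{-4c_1}]$. On a random task from any family, with probability at least $1-\epsilon$, gradient descent reaches zero hinge loss in $\mathrm{poly}(D)$ steps and has error at most $\epsilon$.

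**(b)** For every fixed objective there is $j_0$ such that, on a random task from any family $j\ne j_0$, the objective $\epsilon$-succeeds with probability $o(1)$ as $D\to\infty$. The bound is uniform over objectives and over $n$.

Given any $m-1$ fixed objectives, there is therefore a family on which all of them fail. Choosing among them by validation, or even by test error, does not help. Randomizing the objective, for example by letting it depend on the initialization, gives success probabilities whose sum over the families is at most $1+o(1)$.

The number $m$ is exact. The textures are linearly independent, so some $\beta$ has $T_j^\top\beta=\mu$ and $T_l^\top\beta=0$ for $l\ne j$. This classifier has margin one on every sample. Now minimize $\|T_j^\top\beta\|$ subject to zero hinge loss and $T_l^\top\beta=0$ for $l\ne j$. One clean sample forces $T_j^\top\beta=\mu$. So each family is easy for its own regularizer, while gradient descent on one network does the work of all $m$.

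For stride 1 the failure lasts up to $n=d^{\Omega(1)}$. For stride $k$ it lasts up to $n=\Omega(d/\log^2d)$. The latter is optimal up to the logarithms, since every consistent linear classifier generalizes from $O_\epsilon(d)$ samples.

Part (b) rests on the following lemma. It says that a set of classifiers rich enough to recognize many objects can also memorize clutter while ignoring the background.

**Lemma 7.** Fix $c_0,\eta\in(0,1)$ and $c_2>0$. Let $\mathcal U$ contain at least an $\eta$ fraction of $\{\pm D^{-1/2}\}^D$, viewed in the first $D$ coordinates of $\mathbb R^{D'}$. For each $\mu\in\mathcal U$, let $e_\mu\in\mathbb R^{D'}$ be a unit vector with $\langle e_\mu,\mu\rangle\ge c_0$. Let $\xi_1,\dots,\xi_n,\zeta$ be independent standard Gaussian vectors, where $n\le D/\log^2D$. With probability $1-o(1)$, uniformly in these choices, some $\mu\in\mathcal U$ satisfies
$$\min_i\langle e_\mu,\xi_i\rangle\ge1\qquad\text{and}\qquad|\langle e_\mu,\zeta\rangle|\le D^{-c_2}.$$

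## 4 Related Work

The closest work is Wu et al. (2019), whose model, initialization and questions we use. Gunasekar et al. (2018), Yun et al. (2021) and Jagadeesan et al. (2022) describe linear convolutional networks through limit directions and induced penalties. Lyu and Li (2020) connect exponentially tailed losses to stationary points of margin maximization. Theorem 6 shows that exact minimization of any such penalty can generalize far worse than hinge loss gradient descent.

For the square loss, Pinson et al. (2023) find a preference for dominant frequencies, and Chowers and Weiss (2023) derive whitening filters. Using a last eigenvector to annihilate a signal goes back to Pisarenko (1973). Here it arises from ordinary classifier training.

It is known that noise and oscillation can move weights toward flatter solutions (Blanc et al., 2020; Arora et al., 2022). The shrinking of layer imbalance under finite steps appears in Wang et al. (2022) and Ahn et al. (2023), and Lemma 2 builds on that idea. The lemma is global and allows many modes, forcing terms and arbitrary switching. Its potential is a truncated form of the minimum norm over a group orbit (Kempf and Ness, 1979). The end of the proof of Theorem 4 follows the perceptron argument of Novikoff (1962).

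Dauber et al. (2020), Razin and Cohen (2020) and Vardi and Shamir (2021) show that gradient methods need not minimize various regularizers. This leaves open that some regularizer generalizes equally well. Kale et al. (2021) prove a separation from every regularizer, and our lower bound shares their aim of choosing a task that the regularizer disfavors. Their separation concerns stochastic gradient descent on a specially constructed loss, where success comes from not minimizing the training loss. Ours concerns full-batch descent run to zero loss in realizable linear classification, and it also lets the competitor choose the loss.

## 5 Conclusion

With a bright background, the real hinge loss selects the opposite end of the spectrum from the X-hinge loss. The selected filter then acts as prior knowledge, and no fixed regularizer can reproduce its benefit.

Several questions remain. (i) Our background has one degree of freedom, and several independent backgrounds would give non-commuting updates. (ii) Our polynomial factors are large and we report no experiments, so the strength of the effect at practical scales is open. (iii) We do not know whether the stride 1 separation extends to nearly $d$ samples.

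## A Proof of Lemma 2

Define
$$F_\theta(s)=\|e^{sH}\theta\|^2,\qquad\Psi(\theta)=\min_{|s|\le s_0}\sqrt{F_\theta(s)} .$$
On this window $\|e^{sH}\|\le2$, so $\|\theta\|/2\le\Psi(\theta)\le\|\theta\|$. Also $F_\theta'(0)=4\nu(\theta)$, and
$$F_\theta''(s)=4\|He^{sH}\theta\|^2\ge4\underline\sigma^2\Psi(\theta)^2 .$$

**Case 1: $\Psi(\theta^t)\ge\rho$.** Let $s^*$ attain the minimum. We claim that $|s^*-h_t|\le s_0$. If $h_t<0$, the sign condition gives $\nu(\theta^t)\ge-\Lambda$. Hence
$$F_{\theta^t}'(s)\ge-4\Lambda+8\Lambda s/s_0>0\qquad\text{for }s_0/2<s\le s_0 .$$
So $s^*\le s_0/2$, and the claim follows from $\bar h\le s_0/2$. The case $h_t>0$ is symmetric.

Put $C_t=e^{-h_tH}(I+h_tH)$. Then
$$e^{(s^*-h_t)H}\theta^{t+1}=C_t\,e^{s^*H}\theta^t+e^{(s^*-h_t)H}e_t .\tag{1}$$
For $|x|\le\frac14$ we have $0<(1+x)e^{-x}\le e^{-x^2/4}$. Therefore $\|C_t\|\le e^{-r}$, and
$$\Psi(\theta^{t+1})\le e^{-r}\Psi(\theta^t)+2\bar e .$$

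**Case 2: $\Psi(\theta^t)<\rho$.** Keeping the same $s^*$ gives $\Psi(\theta^{t+1})\le2\rho+2\bar e$.

Since $1-e^{-r}\ge r/2$, induction gives $\Psi(\theta^t)\le e^{-rt}\|\theta^0\|+2\rho+4\bar e/r$. This proves the first bound.

For the second bound, let $\Phi(\theta)=\min_{|s|\le s_0}\|(e^{sH}\theta)_2\|$. The difference of the squared norms of the two blocks of $e^{sH}\theta$ has derivative zero in $s$. Thus $\Phi$ and $\Psi$ have the same minimizer $s^*$.

We have $\|C_t-e^{-h_t^2H^2/2}\|\le(\bar hB)^3$. The matrix $e^{-h_t^2H^2/2}$ is block diagonal with norm at most $e^{-r}$. In Case 1, equation (1) therefore gives
$$\Phi(\theta^{t+1})\le e^{-r}\Phi(\theta^t)+(\bar hB)^3\|\theta^t\|+2\bar e .$$
In Case 2, $\Phi(\theta^{t+1})\le\Psi(\theta^{t+1})\le2\rho+2\bar e$. Apply the same induction starting from $\Phi(\theta^0)=0$, and use $\|\theta_2\|\le\Phi(\theta)+2s_0B\|\theta\|$. ∎

## B Proof of Proposition 3

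Let $h_t=\frac\alpha n\sum_{i\in\mathcal A_t}\tau_i$ and $\nu_t=(w_2^t)^\top Zw_1^t$. Sample $i$ has margin $\tau_i\nu_t$. Since both signs occur, training never stops, and $h_t$ takes finitely many nonzero values. If $|\nu_t|>2$, then $h_t\nu_t<0$. Lemma 2 with $Z_0=Z$, $\bar e=0$ and $s_0=1/(2B)$ shows that the weights are bounded.

For the singular pairs $(u_j,v_j)$ of $Z$, put $a_j^\pm=\langle w_1,v_j\rangle\pm\langle w_2,u_j\rangle$. Then
$$a_j^\pm(t)=a_j^\pm(0)\,e^{\sigma_j\Gamma_j^\pm(t)},\qquad\Gamma_j^\pm(t)=\sum_{t'<t}\frac{\log(1\pm h_{t'}\sigma_j)}{\sigma_j}.$$
For $h\ne0$, the function $\log(1+h\sigma)/\sigma$ is strictly decreasing in $\sigma$. So there is $c'>0$ with $\Gamma_j^\pm(t)\le\Gamma_k^\pm(t)-c't$ for all $j<k$. The weights are bounded and $a_k^\pm(0)\ne0$, so $\Gamma_k^\pm$ is bounded above. Hence $a_j^\pm\to0$ for $j<k$.

It remains to show that the last component does not vanish. After changing the signs of $z$ and all $\tau_i$ if needed, assume $\sum_i\tau_i>0$. If $\nu_t<1$, every sample with $\tau_i>0$ is active, so $h_t>0$. Thus $\|a^+\|$ can decrease only when $1\le\nu_t\le B\|a^+\|^2/4$, and then it keeps at least three quarters of its value. It follows that $\liminf|a_k^+|>0$. Since $a_k^+$ and $a_k^-$ keep their common initial sign, $\langle w_1,v\rangle=(a_k^++a_k^-)/2$ keeps its sign and stays away from zero. ∎

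## C Proof of Theorem 4

Put $\delta=\max\{\alpha B,1/(\alpha B^2)\}\le P^{-c}$. Then $1/B\le\delta^2$ and $\alpha\le\delta^3$. We write $X\lesssim Y$ or $X=O_P(Y)$ if $|X|\le P^CY$ for an absolute $C$ independent of $c$. We choose $c$ last, so every $O_P(\sqrt\delta)$ term is smaller than any fixed power of $1/P$ that we need. Choose the sign of $v$, and with it the sign of $u^*$, so that $\langle w_1^0,v\rangle=\gamma_0$.

**Step 1: coordinates.** Let $Z_0=Z(I-vv^\top)$, viewed as an invertible map from $v^\perp$ onto its range. Define
$$\gamma_t=\langle w_1^t,v\rangle,\quad u_t=\Pi w_2^t,\quad\theta^t=(w_1^t-\gamma_tv,\;w_2^t-u_t),\quad\nu_t=\nu(\theta^t),$$
$$p_t=\frac{\alpha|\mathcal A_t|}n,\qquad h_t=\frac\alpha n\sum_{i\in\mathcal A_t}\tau_i,\qquad S_t=\sum_{t'<t}p_{t'} .$$

Let $t_*$ be the first time at which $\mathcal A_t=\emptyset$, or $\|w^t\|>P^{15}$, or $S_t>P^{15}$. For $t<t_*$, (A1) gives $\alpha/P\le|h_t|\le p_t\le\alpha$, so $t_*$ is finite. One step at most doubles $\|w\|$. Hence $\|w^t\|\le2P^{15}$ and $S_t\le2P^{15}$ for all $t\le t_*$. Every estimate below is for this range of times.

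For an input as in part 3, write $A_x=\lambda Z_0+N$, where $\|N\|\le2P$. Then $\phi(x)=\Pi Nv$, and
$$f_{w^t}(x)=\lambda\nu_t+(w_2^t)^\top Nw_1^t=\lambda\nu_t+\gamma_t\langle u_t,\phi(x)\rangle+O_P(\|\theta^t\|).\tag{2}$$
Let $\bar\phi_t$ be the mean of $y_i\phi(x_i)$ over $\mathcal A_t$. Since $Z_0v=0$ and $\Pi Z_0=0$, the updates are
$$\begin{aligned}
\theta^{t+1}&=(I+h_tH)\theta^t+O_P(p_t),\\
\gamma_{t+1}&=\gamma_t+p_t\langle u_t,\bar\phi_t\rangle+O_P(p_t\|\theta^t\|),\\
u_{t+1}&=u_t+p_t\gamma_t\bar\phi_t+O_P(p_t\|\theta^t\|).
\end{aligned}\tag{3}$$

**Step 2: damping.** By (2), there is $\Lambda\lesssim1$ such that, when $|\nu_t|>\Lambda$, every sample with $\tau_i\nu_t>0$ is inactive. In that case $h_t\nu_t<0$.

Apply Lemma 2 with $\underline h=\alpha/P$, $\bar h=\alpha$, $\underline\sigma=B/P$, $\bar e\lesssim\alpha$ and $s_0=\sqrt\delta/B$. Here $r=\alpha^2B^2/(4P^4)$. Put
$$\varrho=(B\sqrt\delta)^{-1/2}+(\alpha B^2)^{-1},$$
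which satisfies $\varrho\le2\sqrt\delta$ and $\alpha B^2\varrho^2\le4\sqrt\delta$. The lemma gives
$$\|\theta^t\|\le2Pe^{-rt}+O_P(\varrho),\qquad\|\theta_2^t\|\lesssim\sqrt\delta .\tag{4}$$
Let $t_0=\lceil r^{-1}\log(\alpha B^2)\rceil$. Then $\alpha t_0\lesssim\sqrt\delta$, and $\|\theta^t\|\lesssim\varrho$ for $t\ge t_0$. Consequently
$$\sum_{t<t_*}\big(p_t\|\theta^t\|+p_t^2\big)\lesssim\sqrt\delta .\tag{5}$$

**Step 3: training does not stop early.** For $t\le t_0$, (3) gives $\|u_t\|\lesssim\alpha t_0\lesssim\sqrt\delta$. With (4), this yields $\|w_2^t\|\lesssim\sqrt\delta$. Some sample has $\tau_i\nu_t\le0$, and by the first equality in (2) its margin is at most $O_P(\sqrt\delta)<1$. So the loss cannot vanish at a time $t\le t_0$.

**Step 4: three estimates.** The leading terms of (3) cancel in the increment of $\gamma_t^2-\|u_t\|^2$. By (5),
$$\gamma_t^2=\gamma_0^2+\|u_t\|^2+O_P(\sqrt\delta).\tag{6}$$
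Each increment of $\gamma_t$ is $O_P(\alpha)$, so $\gamma_t$ cannot change sign. Thus $\gamma_t\ge\max\{\gamma_0/2,\|u_t\|\}$.

Put $Q_t=\sum_{t'<t}p_{t'}\gamma_{t'}$. Taking inner products with $u^*$ in (3) gives
$$\|u_t\|\ge aQ_t-O_P(\sqrt\delta).\tag{7}$$

Active samples have margin below one. So (2) and (3) give
$$\|u_{t+1}\|^2-\|u_t\|^2\le2p_t-2h_t\nu_t+O_P(p_t\|\theta^t\|+p_t^2).$$
Squaring the first line of (3), and using $h_t^2\le\alpha p_t$, gives
$$-4h_t\nu_t\le\|\theta^t\|^2-\|\theta^{t+1}\|^2+p_t\,\alpha B^2\|\theta^t\|^2+O_P(p_t\|\theta^t\|+p_t^2).$$
We sum these inequalities starting at $t_0$. The difference of squared norms telescopes to at most $O_P(\varrho^2)$, and $\alpha B^2\|\theta^t\|^2\lesssim\sqrt\delta$ at these times. Earlier times are covered by Step 3. We obtain
$$\|u_t\|^2\le2S_t+O_P(\sqrt\delta).\tag{8}$$

**Step 5: termination.** Let $Y_t=\gamma_0/4+aQ_t$. The lower bound on $\gamma_t$ and (7) imply $\gamma_t\ge Y_t/2$. Since $a\le2P$, we get
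$$Y_{t+1}\ge(1+ap_t/2)Y_t\ge e^{ap_t/4}Y_t .$$
With $X=aS_t/4$, estimates (7) and (8) now give
$$\frac{\gamma_0^2}{16}(e^X-1)^2\le2S_t+O_P(\sqrt\delta).$$
Define
$$S^*=\frac4a\log\Big(1+\frac{192}{a\gamma_0^2}\Big),\qquad\text{so that}\qquad P^{-O(1)}\le S^*\le\frac{768}{a^2\gamma_0^2}\le768P^4 .$$
If $S_t>S^*$, the right side of the previous inequality is at most $3S_t=12X/a$. Since $(e^X-1)^2\ge X(e^X-1)$, this forces $S_t\le S^*$, a contradiction.

Therefore $S_t\le S^*$ and $\|u_t\|^2\le3S^*$. By (4) and (6), $\|w^t\|^2\le11P^2+6S^*<P^{30}$. Neither size limit is exceeded at $t_*$, so the loss is zero there. Since $p_t\ge\alpha/n$, we have $t_*\le nS^*/\alpha$. This proves part 1.

**Step 6: the final weights.** By Step 3, $t_*>t_0$, so $\|\theta^{t_*}\|\lesssim\sqrt\delta$. As $\gamma_{t_*}\ge\gamma_0/2$, the unit filter is within $O_P(\sqrt\delta)$ of $v$. Also $\|M_{\rm tr}v\|\le2P$ and $\sigma_{k-1}(M_{\rm tr})\ge B/P^2-P$. So $v$ is within $O_P(1/B)$ of a last right singular vector of $M_{\rm tr}$. This proves part 2.

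For part 3, use (2) with $g=\gamma_{t_*}u_{t_*}$ and $\nu=\nu_{t_*}$. By (6),
$$\|g\|\le\sqrt2\gamma_0\sqrt{3S^*}+3S^*\le68/a+3S^*=W .\qquad∎$$

## D Proof of Corollary 5

We use the following theorem of Bartlett and Shawe-Taylor (1999). For a distribution on a Euclidean ball of radius $R'$, with probability at least $1-\eta$, every unit norm linear classifier with margin at least $\gamma$ on all $n$ samples has error at most
$$\frac Cn\Big(\frac{R'^2}{\gamma^2}\log^2n+\log\frac1\eta\Big).$$

By Theorem 4, $y_i\langle g,\phi(x_i)\rangle+\tau_i\nu\ge\frac34$ for all $i$. A sample with $\tau_i\nu\le0$ shows that $|\nu|\le2RW$ and $RW\ge\frac34$.

Consider the features $(y\phi(x),\,Ry\lambda,\,R)$, all labelled $+1$, and the weight vector $(g,\,\nu/R,\,-1/(2R))$. Their norms are at most $\sqrt3R$ and $3W$. Their inner product is at least $\frac14$ on every training sample, and it is negative whenever $yf_{\hat w}(x)\le0$. Apply the cited theorem with $\gamma=1/(12W)$. ∎

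## E Proof of Theorem 6

Constants may depend on $k$, $\epsilon$ and $b$. With probability $1-o(1)$, every $\zeta_l$ and every training vector $\xi_l$ has norm in $[\sqrt D/2,2\sqrt D]$. We work on this event.

### Part (a)

For stride 1, each block starts with $k-1$ zeros, so $A_{T_lg}=g\otimes A_{\psi_l}$. Summing products of cosines gives
$$A_{\psi_l}^\top A_{\psi_{l'}}=\mathbb I\{l=l'\}\,G_l+O(1/L),\qquad(G_l)_{pq}=\cos(\omega_l(p-q)).$$
Hence, for $x=\sum_lT_lg_l$ and $x'=\sum_lT_lg_l'$,
$$A_x^\top A_{x'}=\sum_l\langle g_l,g_l'\rangle G_l+O(\|g\|\|g'\|/L).\tag{9}$$

A filter lies in the kernel of $G_l$ exactly when its polynomial vanishes at $e^{\pm i\omega_l}$. Since $k-1=2(m-1)$, the kernel of $\sum_{l\ne j}G_l$ is spanned by one unit vector $v_j$. Moreover, $a_j:=(v_j^\top G_jv_j)^{1/2}>0$. For stride $k$, the same statements hold with $G_l=\psi_l\psi_l^\top$, and all error terms involving $L$ are zero.

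By (9), both $B$ and $\sigma_{k-1}$ are of order $B_0\sqrt D$, and
$$\sigma_k\le\|Zv_j\|=O(B_0\sqrt{D/L})=o(1).$$
So, with a suitable sign, $v=v_j+O(L^{-1/2})$.

The map $Ug=A_{T_jg}v_j$ is $a_j+o(1)$ times an isometry. By (9),
$$\|(I-\Pi)Ug\|\le\|Z^\top Ug\|/\sigma_{k-1}=O(\|g\|/L).$$
It follows that every sample with all $\|\xi_l\|\le2\sqrt D$ satisfies
$$y\phi(x)=U(\mu+\chi\kappa\xi_j^\perp)+o(1).\tag{10}$$

Except with probability $2(1-\epsilon/2)^n\le\epsilon/4$, the training set contains a clean sample with each value of $\tau$. Except with probability $\epsilon/4+o(1)$, we have $\gamma_0\ge b\epsilon/4$ and $\|w_1^0\|\le D^3$. On these events we apply Theorem 4 with $P=D^3$:

- Every nonempty sum of the $\tau_i$ has modulus at least $1/D$, because $n\le D/2$. This gives (A1).
- The foregrounds have $\|A_s\|=O(D^{5/2})$. With the singular value estimates, this gives (A2).
- By (10), (A3) holds with $u^*=U\mu/\|U\mu\|$ and $a=a_j/2$.
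- The learning rate condition holds if $c_1\ge3c+1$, where we take $c\ge1$.

So training stops in polynomially many steps, and $W$ is bounded by a constant independent of $\kappa\in(0,1]$.

The two clean samples show that $\langle g,U\mu\rangle+\tau\nu\ge1-o(1)$ for both values of $\tau$. For a fresh sample, outside an event of probability $o(1)$, Theorem 4 and (10) then give
$$yf_{\hat w}(x)\ge1-o(1)-\kappa\,|\langle U^\top g,\xi_j^\perp\rangle| .$$
Choose $\kappa$ so that $\kappa^2\|U\|^2W^2\le\epsilon/8$ for every family. By Chebyshev's inequality, the last term exceeds $\frac12$ with probability at most $\epsilon/2$. The error is therefore at most $\epsilon$.

### Part (b)

For a classifier $\beta$, put $\beta_l=T_l^\top\beta$ and $|\beta|^2=\sum_l\|\beta_l\|^2$. Call $\beta$ *good* if its error is below $\frac12-\epsilon$.

**Good classifiers lie in a cone.** For a task $(j,\mu,z)$, put
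$$M=\langle\beta_j,\mu\rangle,\qquad\nu=\langle\beta,z\rangle,\qquad V^2=\kappa^2\|\beta_j-M\mu\|^2+D^4\sum_{l\ne j}\|\beta_l\|^2 .$$
Given $\chi=1$ and $\tau$, the margin has law $\mathcal N(M+\tau\nu,V^2)$. A good classifier has error below $\frac12-\frac\epsilon2$ conditional on $\chi=1$.

If $V>0$, this means that the interval $\big((1-1/D)\nu-M,\ \nu+M\big)$ has $\mathcal N(0,V^2)$ measure greater than $\epsilon$. Its length $\ell=2M+\nu/D$ is therefore at least $\epsilon V$, and it meets $[-V/\sqrt\epsilon,V/\sqrt\epsilon]$. Its midpoint is $(1-\frac1{2D})\nu$, so $|\nu|=O(\ell)$. Hence $M\ge\ell/4$ for large $D$. If $V=0$, then $\nu=0$ and goodness means $M>0$.

In both cases $M>0$ and $V,|\nu|=O(M)$. So, for a constant $C$, every good classifier lies in
$$\mathcal C_{j,\mu}=\{\beta:\ M>0,\ \|\beta_j\|\le CM,\ \|\beta_l\|\le CM/D^2\text{ for }l\ne j\}.$$
This cone does not depend on $z$, and cones from different families are disjoint. The training margins of a good classifier are $O(\sqrt D\,M)$, and hence at most $D|\beta|$.

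Define the *price* of a parameter, which does not depend on the data, by
$$\pi(\vartheta)=J\big(\vartheta;\,D|\beta(\vartheta)|,\dots,D|\beta(\vartheta)|\big).$$
By monotonicity, the objective value of a good parameter is at least its price.

**Ordering the cones.** Write $(j',\mu')\preceq(j,\mu)$ if, for every parameter in $\mathcal C_{j,\mu}$, some parameter in $\mathcal C_{j',\mu'}$ has no greater price. This is a total preorder.

Fix $\eta\in(0,1)$ and list all pairs in non-decreasing order. Let $j_0$ be the first family to have at least $\eta2^D$ pairs listed, and let $\mathcal U$ be the set of its objects listed by then. For $j\ne j_0$, all but an $\eta$ fraction of objects $\mu$ satisfy
$$(j_0,\mu')\preceq(j,\mu)\qquad\text{for every }\mu'\in\mathcal U .$$
Fix such a pair $(j,\mu)$. We may assume that some parameter lies in $\mathcal C_{j,\mu}$, since otherwise success is impossible.

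**A cheaper classifier memorizes the clutter.** Fix $\vartheta$ in $\mathcal C_{j,\mu}$. For each $\mu'\in\mathcal U$, choose $\vartheta'$ in $\mathcal C_{j_0,\mu'}$ with $\pi(\vartheta')\le\pi(\vartheta)$. Write $\beta'=\beta(\vartheta')$, and put
$$\bar\beta=(\beta_l')_{l\ne j},\qquad e_{\mu'}=\bar\beta/\|\bar\beta\| .$$
The cone conditions give $\|\beta_j'\|\le C\|\bar\beta\|/D^2$ and $|\beta'|\le2\|\bar\beta\|$. They also show that block $j_0$ of $e_{\mu'}$ has inner product at least $1/(2C)$ with $\mu'$.

These choices are independent of the clutter and the background. Apply Lemma 7 to the training vectors $(\xi_l)_{l\ne j}$ and to $(\zeta_l)_{l\ne j}$, with $c_2=3c_1$. On an event $E_\vartheta$ of probability $1-o(1)$, one of the chosen $\vartheta'$ has every training margin at least
$$(D^2-1)\|\bar\beta\|-(1+2\sqrt D)\|\beta_j'\|\ge D|\beta'| .$$
Its objective value is then at most $\pi(\vartheta')\le\pi(\vartheta)$. It is not good, because it lies outside $\mathcal C_{j,\mu}$.

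**Conclusion.** Choose a sequence $\vartheta_1,\vartheta_2,\dots$ in $\mathcal C_{j,\mu}$ whose prices are eventually at most any given price in that cone. Such a sequence exists in a finite lexicographic product: approach the infimum of the first coordinate if it is not attained, and otherwise fix that coordinate and recurse.

Suppose the objective succeeds with minimizer $\hat\vartheta$. For all large $t$, its objective value is at least $\pi(\hat\vartheta)\ge\pi(\vartheta_t)$. So $E_{\vartheta_t}$ must fail for all large $t$, since otherwise some minimizer would not be good. By Fatou's lemma this has probability $o(1)$.

Averaging over $\mu$ bounds the success probability by $\eta+o(1)$, uniformly in $J$ and $n$. Finally, let $\eta$ tend to zero slowly with $D$. ∎

## F Proof of Lemma 7

**Many vectors fit the clutter.** Put $\rho=(\log D)^{-1/4}$ and $\bar\xi=n^{-1/2}\sum_i\xi_i$. Draw $\mu$ so that each coordinate independently has the sign of the corresponding coordinate of $\bar\xi$ with probability $(1+\rho)/2$. Marginally, $\mu$ is uniform.

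Given $\mu$, the vector $\bar\xi$ has mean $\rho\sqrt{2D/\pi}\,\mu$ and independent coordinates of variance at most one. So for $\mu\in\mathcal U$, Chebyshev's inequality gives $\langle e_\mu,\bar\xi\rangle\ge c_0\rho\sqrt D/2$ with conditional probability $1-o(1)$.

The Gaussian residuals $\xi_i-\bar\xi/\sqrt n$ are independent of $(\bar\xi,\mu)$. A union bound then shows that, with conditional probability $1-o(1)$,
$$\min_i\langle e_\mu,\xi_i\rangle\ge\tfrac{c_0}2(\log D)^{3/4}-2\sqrt{\log D}\ge1 .$$
Let $\mathcal V$ be the set of $\mu\in\mathcal U$ with $\min_i\langle e_\mu,\xi_i\rangle\ge1$. We have shown that $\Pr(\mu\in\mathcal U\setminus\mathcal V)=o(1)$.

The quantity $\Pr(\mu\in\mathcal U\mid\xi_1,\dots,\xi_n)$ is a function of the signs of $\bar\xi$. Its Fourier coefficients of degree $q$ are those of the indicator of $\mathcal U$ multiplied by $\rho^q$. It therefore has mean at least $\eta$ and variance at most $\rho^2$. So, with probability $1-o(1)$, the set $\mathcal V$ has conditional probability at least $\eta/2$. Each point has conditional probability at most $2^{-D}e^{\rho D}$, and hence
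$$|\mathcal V|\ge2^De^{-o(D)} .$$
Fix $\xi_1,\dots,\xi_n$ for which this holds.

**Many nearly orthogonal differences.** Let $N(r)$ be the largest number of $\mu\in\mathcal V$ whose vectors $e_\mu$ lie in one closed ball of radius $r$. Then $N(1)=|\mathcal V|$. If $e_\mu$ and $e_{\mu_0}$ lie in a ball of radius $c_0/4$, then $\langle e_{\mu_0},\mu\rangle\ge c_0/2$. By Hoeffding's inequality,
$$N(c_0/4)\le2^De^{-c_0^2D/8}.$$

Fix a small $t>0$ and put $\iota=\sqrt{1-t^2}$. Comparing the radii $1,\iota,\iota^2,\dots$ gives some $r\in[c_0/4,1]$ with
$$N(r)\ge e^{c'D}N(\iota r),$$
where $c'>0$ depends only on $t$ and $c_0$. Let $o$ be the center of a ball attaining $N(r)$, and let $u_0$ be a unit vector whose span contains $o$.

For any unit vector $u$, the cap $\{\langle x-o,u\rangle\ge tr\}$ of this ball lies in the ball of radius $\iota r$ around $o+tru$. So it contains at most $N(\iota r)$ of our points.

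Discard the concentric ball of radius $\iota r$ and the two caps in directions $\pm u_0$. Then repeatedly select a remaining point $e$ and discard the two caps in directions $\pm(e-o)$. This selects at least $(e^{c'D}-3)/2$ points $e_i=o+\Delta_i$ with
$$\iota r\le\|\Delta_i\|\le r,\qquad|\langle\Delta_i,u_0\rangle|\le tr,\qquad|\langle\Delta_i,\Delta_{i'}\rangle|\le tr^2\quad(i\ne i').$$

**One vector ignores the background.** With probability at least $1-\sqrt t$, we have $|\langle\zeta,u_0\rangle|\le t^{-1/4}$. Condition on such a value. The variables $X_i=\langle e_i,\zeta\rangle$ are then jointly Gaussian. Their means have modulus at most $t^{-1/4}$, their variances lie in $[c_0^2/32,1]$, and their pairwise correlations have modulus at most $3t$.

On $[-1,1]^2$ the standardized coordinates of any pair are $O(t^{-1/4})$. There, the joint density is at most $1+O(\sqrt t)$ times the product of the marginal densities.

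Let $Y$ count the indices with $|X_i|\le D^{-c_2}$. For fixed $t$, each of these exponentially many events has probability at least a constant times $D^{-c_2}$. So $\mathbb EY\to\infty$, while
$$\operatorname{Var}Y\le\mathbb EY+O(\sqrt t)(\mathbb EY)^2 .$$
By Chebyshev's inequality, the total failure probability is $O(\sqrt t)+o(1)$. Since $t$ was arbitrary, the lemma follows. ∎
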